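# What Monitoring an Opponent Is Worth in PAC Policy Search: Tight Bounds and a Four-Thirds Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ceren, Doshi and Banerjee's MCES-IP uses private signals about an opponent's actions to compare policies with fewer samples. It aims to replace the full reward range $\Delta$ by the range $\lambda$ that remains once the opponent's action is fixed. We determine how much of this saving any algorithm can obtain in the worst case. The opponent has a fixed strategy and $K$ actions, episodes have $T$ undiscounted steps, the accuracy is $\epsilon\le T\lambda/60$, and the private signal depends only on the opponent's action.

If $T\ge2$ and the learner can shift the law of the opponent's actions by $4\epsilon/(T\Delta)$ in total variation, no monitor saves more than a constant factor. If the shift is at most $\epsilon/(24T\Delta)$, a small convex program gives the minimax sample size for every known monitor, up to constant factors in sample size and accuracy. Suppose in this regime that the monitor reports the true action with probability $\rho$ and a uniformly random action otherwise. Its worst-case cost relative to perfect monitoring is then $\Theta(\min\{K^2,\,1+T^{-2/3}\rho^{-4/3}\})$.

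## 1. INTRODUCTION

Monte Carlo exploring starts for POMDPs (MCES-P) [2] learns by comparing a policy with its neighbors on sampled episodes. Ceren, Doshi and Banerjee [1] bring this method to multiagent settings. Their baseline, MCESP+PAC, spends on the order of $(T\Delta/\epsilon)^2$ episodes on a comparison. Their main algorithm, MCESIP+PAC, sorts episodes into bins by the opponent's inferred action sequence. Under perfect monitoring it asks for at most on the order of $(T\lambda/\epsilon)^2$ episodes per bin.

These bounds leave open when the smaller range can be used, whether bins are needed, and what noise in the monitor must cost. We answer these questions for the cost of one comparison, the quantity that the bounds in [1] control. Our contributions are as follows:

1. For opponents that the learner barely influences, we characterize this cost for every known monitor and every family of reward ranges, up to constants in sample size and accuracy (Theorem 1). An optimal test sums one score per step. It needs no bins, beliefs or opponent models.
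2. For opponents that the learner does not influence, we find the worst-case cost of three kinds of monitors of strength $\rho$ (Theorem 2). The exponent of $1/\rho$ is $1$ for erasures, $4/3$ for uniform confusion, and $2$ for general observable monitors. Perfect monitoring saves at most a factor $O(K^2)$ over no monitoring, and this is attained.
3. For the same opponents, we find the cost of not knowing the monitor. An error rate of at most $\eta\le1/4$ costs a constant factor if the monitor is known. If it is unknown, the worst-case factor is $\Theta(1+\eta K^2/T)$ for small $\epsilon$ (Theorem 3).
4. For $T\ge2$, influence of order $\epsilon/(T\Delta)$ removes the entire worst-case saving, even under perfect monitoring (Theorem 4). The same example shows that the local optimality theorem for MCESIP+PAC needs an additional hypothesis.

As in [1], the learner sees its own rewards and knows their range for each opponent action. Except in Theorem 3, it also knows the private observation function. Our lower bounds apply to all adaptive algorithms. They are worst-case statements and do not conflict with savings measured on particular domains.

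## 2. RELATED WORK

The PAC analyses of MCES-P [2], MCES-IP [1] and their extension to teams [4] follow Greiner's probabilistic hill climbing [3]. They obtain upper bounds from Hoeffding's inequality. We know of no earlier lower bound in this line of work that depends on the monitor.

In bandit problems, Gerchinovitz and Lattimore [5] show that a random offset shared by all arms can cancel the benefit of a small effective range. Our staircase games use that idea, with the offset chosen by the opponent and partly revealed by the monitor. Cesa-Bianchi and Shamir [6] recover the benefit when the learner is told intervals that contain the losses, which is analogous to perfect monitoring. Zierahn et al. [7] study best-arm identification under common shifts. Control variates reduce variance in games [8] and in bandits [9], including when they are only sometimes available [10]. These works do not give minimax rates for an offset seen through a noisy channel.

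Our scores draw on unbiased corrections for label noise [11], and on partial monitoring, where losses are estimated up to an outcome-dependent constant [12]. The observability condition comes from Even-Dar, Kakade and Mansour [13].

The closest work in method is the duality between linear estimators and two-point lower bounds, due to Donoho and Liu [14], Juditsky and Nemirovski [15], and Polyanskiy and Wu [16]. For $T=1$, Theorem 1 is essentially an instance of that theory. Applied to whole episodes, that theory would optimize over functions of exponentially many trajectories. We show that a sum of one-step scores is optimal although the steps are dependent, and we evaluate the resulting program. Our sine-squared prior is a discrete form of the classical least favorable prior for a bounded mean [17].

## 3. BACKGROUND

A learner $i$ and an opponent $j$ play a finite partially observable stochastic game for $T$ steps. At step $t$ they choose actions $a_t$ and $z_t\in A_j$, where $|A_j|=K$. The learner observes its reward $r_t=R_i(s_t,a_t,z_t)$, a public signal, and a private signal $\omega_t\in\Omega$. Given everything up to and including $z_t$ and $r_t$, the private signal has law $O(\cdot|z_t)$. We call $O$ the *monitor*. Unlike in [1], it may not depend on $a_t$. A private signal follows every step, including the last.

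In each episode, the initial state and the opponent's policy are drawn afresh from a fixed joint prior. As in interactive POMDPs [18], they may be correlated.

The learner knows a closed interval $I_z$ containing every reward that can occur when $j$ plays $z$. Let $\lambda>0$ be the greatest length of these intervals, and let $\Delta$ be the diameter of their union. A *structure* is a pair $\mathcal M=((I_z)_z,O)$.

A policy $\pi_i$ maps signal histories to actions and has value $V(\pi_i)=E\sum_t r_t$. Its neighbors differ from it at one history. It is *$\epsilon$-locally optimal* if no neighbor is better by more than $\epsilon$.

The *influence* of a game is the largest total variation distance between the laws of $(z_1,\dots,z_T)$ under two learner policies. It is zero, for example, when the opponent responds only to signals that the learner cannot affect. Let $\mathcal G(\mathcal M,\iota)$ be the class of games with structure $\mathcal M$ and influence at most $\iota$.

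**Samples per comparison.** A *test* receives two policies $\pi_i,\pi_i'$ and plays episodes in any adaptive, randomized way. With probability at least $1-\delta$, it must accept if $V(\pi_i')>V(\pi_i)+\epsilon$ and reject if $V(\pi_i')\le V(\pi_i)$. Let $k^*(\mathcal G)$ be the smallest episode budget of a test that works on every game in $\mathcal G$. Throughout,

$$0<\epsilon\le \frac{T\lambda}{60},\qquad 0<\delta\le\frac1{16},\qquad L=\ln\frac1\delta,\qquad k_0=\frac{(T\lambda)^2}{\epsilon^2}L .$$

All constants hidden in asymptotic notation are absolute. Each of our lower bounds also holds for the task of returning an $\epsilon$-locally optimal policy with probability $1-\delta$.

## 4. COMPARING POLICIES WITH A KNOWN MONITOR

The reward itself carries information about the opponent, because a reward $y$ rules out every $z$ with $y\notin I_z$. The private signal only has to help separate the remaining actions. We therefore score the reward and the signal together.

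### 4.1 An Optimal Test

Let $Y$ be the set of interval endpoints and let $X=\{(z,y):y\in Y\cap I_z\}$. A *score* is a function $f:Y\times\Omega\to\mathbb R$. Write $\bar f(z,y)$ and $v_f(z,y)$ for the mean and variance of $f(y,\omega)$ when $\omega\sim O(\cdot|z)$. Define the seminorm

$$\|f\|=\max\Big\{T\max_X|\bar f|,\ \sqrt{T\max_X v_f}\Big\}.$$

A score is *$b$-valid* if there are offsets $c_z$ such that

$$|\bar f(z,y)+c_z-y|\le b\quad\text{for all }(z,y)\in X. \tag{1}$$

When the influence is zero, the offsets cancel in expectation between two policies. Set

$$S(b)=\min\{\|f\|: f\text{ is }b\text{-valid}\}.$$

This is a second-order cone program with $O(K|\Omega|)$ variables and $O(K^2)$ constraints, whatever the horizon. A bound on $\|f\|$ bounds the offsets and every entry of $f$ that can occur. By compactness, the minimum is attained and $S(b)\to S(0)$ as $b\to0$.

We extend a score to all rewards by interpolating linearly between consecutive points of $Y$. If $y\in I_z\setminus Y$, both interpolation points lie in $I_z$. By convexity, (1) and the bounds on $|\bar f|$ and $v_f$ then hold on all of $I_z$.

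Let $\psi(y)$ be the length of $(-\infty,y]\cap\bigcup_z I_z$. Since $\psi(y)-y$ is constant on each $I_z$, a centered copy of $\psi$ is $0$-valid for every monitor. This gives the last inequality below. The first follows from (1) at the two ends of a longest interval.

$$T(\lambda/2-b)\le S(b)\le S(0)\le \tfrac T2\min\{K\lambda,\Delta\}. \tag{2}$$

**Algorithm 1** Scored comparison

**Require:** policies $\pi_i,\pi_i'$; structure $\mathcal M$; $T,\epsilon,\delta$

1. Compute a score $f$ attaining $S=S(\epsilon/(16T))$.
2. To draw one sample, play an episode with each policy and compute $F=\sum_t f(r_t,\omega_t)$ for each. Subtract the total for $\pi_i$ from the total for $\pi_i'$.
3. Form $\lceil8L\rceil$ averages, each of $\lceil512S^2/\epsilon^2\rceil$ fresh samples.
4. Accept if and only if their median is at least $\epsilon/2$.

THEOREM 1 (SAMPLE COMPLEXITY OF EVERY STRUCTURE). *For every structure $\mathcal M$ and every $0\le\iota\le\epsilon/(24T\Delta)$,*

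$$\frac{S(6\epsilon/T)^2}{1100\,\epsilon^2}\,L\ \le\ k^*(\mathcal G(\mathcal M,\iota))\ \le\ O\!\left(\frac{S(\epsilon/(16T))^2}{\epsilon^2}\,L\right).$$

*Algorithm 1 attains the upper bound. In particular, for fixed $\mathcal M$ and $T$ and all sufficiently small $\epsilon$, we have $k^*=\Theta(S(0)^2L/\epsilon^2)$.*

All proofs are in the Appendix. The lower bound splits a dual solution of the program into two parts. One is hidden by randomness that lasts for the whole episode, and the other by the monitor's noise at each step.

Algorithm 1 can replace the comparison step in MCES-P. At stage $m$, test each of the $N$ neighbors with failure probability $6\delta/(\pi^2m^2N)$. Move to the first one accepted, and stop if there is none. With probability at least $1-\delta$ no test errs, so every move strictly raises the value and the search ends at an $\epsilon$-locally optimal policy.

### 4.2 The Cost of Noise

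We now evaluate the program for three kinds of monitors with strength $\rho\in[0,1]$.

- An *erasure* monitor reports $z$ with probability $\rho$ and a blank $\bot$ otherwise.
- A *confusion* monitor reports $z$ with probability $\rho$ and a uniform element of $A_j$ otherwise. This is the per-step form of the error model used for imperfect monitoring in [1].
- A monitor is *$\rho$-observable* if $\|\sum_z x_zO(\cdot|z)\|_1\ge\rho\|x\|_1$ whenever $\sum_z x_z=0$. Both monitors above have this property.

THEOREM 2 (FOUR-THIRDS LAW). *Fix $K,T,\lambda,\rho$. The supremum of $k^*(\mathcal G(\mathcal M,0))$ over structures with a monitor of the given kind is $\Theta(\Gamma k_0)$, with $\Gamma$ as follows and $1/0=\infty$.*

| Monitor | Factor $\Gamma$ |
|---|---|
| Erasure | $\min\{K^2,\ 1+T^{-1}\rho^{-1}\}$ |
| Confusion | $\min\{K^2,\ 1+T^{-2/3}\rho^{-4/3}\}$ |
| $\rho$-observable | $\min\{K^2,\ 1+T^{-1}\rho^{-2}\}$ |

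*The first two lower bounds hold in games with four states, a known reward function, and a known mixed strategy for the opponent that is independent of the state.*

To see where $4/3$ comes from, group the opponent's actions into levels by the position of their reward intervals. False reports fall mostly on levels with many actions, and fewer than $w$ levels can each hold more than a $1/w$ share. Our score ignores the signal at those levels, which widens its range to about $w\lambda$. At the other levels it removes the offset using the signal. Apart from a lower-order term, the two relative costs are $w^2$ and $1/(T\rho^2w)$. They balance at $w=(T\rho^2)^{-1/3}$.

Theorem 2 has two notable consequences at zero influence. First, a learner with no monitor is within $O(K^2)$ of one with a perfect monitor, however large $\Delta/\lambda$ is. Second, strength $\rho\ge1/\sqrt T$ is as good as perfect monitoring up to a constant, even if the reported action sequence is almost always wrong. The proof gives $S(0)=T\lambda/2$ in this case, the least value that (2) allows. For example, a monitor that is right 85% of the time is $0.7$-observable and meets this condition at $T=3$. These are the noise level and horizon used in the experiments of [1].

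## 5. WHEN THE SAVING IS LOST

Section 4 assumes a known monitor and small influence. We now remove each assumption in turn.

### 5.1 Unknown Monitors

Let $\mathcal U(I,\eta)$ be the class of games with zero influence, intervals $I=(I_z)_z$, signals $\Omega=A_j$, and any monitor with $O(z|z)\ge1-\eta$ for all $z$. A test for this class knows $\eta$ but not $O$.

THEOREM 3 (COST OF AN UNKNOWN MONITOR). *Let $0<\eta\le1/4$ and $\epsilon\le\eta T\lambda/15$, and put $\Gamma=1+\eta K^2/T$. Then, for fixed $K$ and $\lambda$,*

$$\Omega(\Gamma k_0)\ \le\ \sup_I k^*(\mathcal U(I,\eta))\ \le\ O\big(\Gamma k_0+K^4(K\ln(2K)+L)\big).$$

The additive term does not depend on $\epsilon$, so the bounds match for small $\epsilon$. Every monitor in this class is $(1-2\eta)$-observable and would cost only $O(k_0)$ if it were known. Knowledge of the observation function, which [1] assumes, is therefore worth a factor that grows without bound in $K$.

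### 5.2 Reactive Opponents

THEOREM 4 (INFLUENCE THRESHOLD). *Let $T\ge2$ and $\iota\ge4\epsilon/(T\Delta)$. For every structure $\mathcal M$, including those with a perfect monitor,*

$$k^*(\mathcal G(\mathcal M,\iota))=\Theta\big((T\Delta)^2L/\epsilon^2\big).$$

*The lower bound holds against a single known deterministic policy of the public signals.*

In the hard game, the learner's first action slightly biases a public bit. The bit determines the opponent's later actions and all later rewards.

Take two disjoint reward intervals and a perfect monitor. The rewards in this game are then a function of the opponent's action sequence, so all policies earn the same return within each bin. A test based on differences within bins never corrects a wrong first action, although doing so gains $2\epsilon$. Hence Theorem 3 of [1], read as a claim about expected values, is false without a restriction on the opponent. The mechanism is the familiar bias from adjusting for a variable that the treatment affects [19]. Theorem 4 shows that no other test can restore the saving on this class.

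## 6. CONCLUDING REMARKS

The worst-case value of monitoring changes at influence of order $\epsilon/(T\Delta)$. Above this level, the $(T\Delta/\epsilon)^2$ dependence of MCESP+PAC is optimal. Below it, one-step scores are optimal for known monitors, and the saving due to the monitor is at most of order $K^2$.

Our bounds are tight for one comparison. We have not determined the optimal total cost of a hill-climbing run, where comparisons may share samples. The constant-factor window between the influence levels in Theorems 1 and 4 also remains open, as do monitors that depend on the learner's action.

## APPENDIX

For distributions on a finite set, let $\operatorname{aff}(P,Q)=\sum\sqrt{PQ}$. Affinity is multiplicative over products, and

$$1-\operatorname{aff}(P,Q)=\frac12\sum\frac{(P-Q)^2}{(\sqrt P+\sqrt Q)^2}. \tag{3}$$

Call two games $G_+,G_-$ an *$\alpha$-pair* if the following hold.

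- The learner's actions are $+$ and $-$, and only its first action has any effect.
- In $G_\sigma$, first action $\sigma$ is better than the other by $2\epsilon$.
- For each first action, the laws of an episode's observations in the two games have affinity at least $\alpha$.

LEMMA 5. *On an $\alpha$-pair, a test needs a budget $k\ge L/(4\ln(1/\alpha))$. So does an algorithm that returns an $\epsilon$-locally optimal policy with probability $1-\delta$. If $\alpha\ge1/2$, then $k\ge L/(6(1-\alpha))$.*

*Proof.* Either procedure identifies the game with error at most $\delta$. For the test, supply two policies that differ in the first action. We may assume exactly $k$ episodes are played.

Fix the procedure's random seed. By induction on the episodes, the two transcript laws $P,Q$ have affinity at least $\alpha^k$. The two error probabilities sum to at least $\sum\min(P,Q)$, which is at least $\operatorname{aff}(P,Q)^2/2$ by Cauchy–Schwarz. Averaging over seeds gives $\alpha^{2k}\le4\delta\le\sqrt\delta$. Finally, $\ln(1/\alpha)\le\frac32(1-\alpha)$ on $[1/2,1]$. ∎

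For $n\ge1$, define a distribution on $\{1,\dots,n\}$ by

$$p_\ell=\frac2{n+1}\sin^2\frac{\pi\ell}{n+1},\qquad p_0=p_{n+1}=0 .$$

It satisfies $\sqrt{p_{\ell-1}}+\sqrt{p_{\ell+1}}=2\cos(\frac\pi{n+1})\sqrt{p_\ell}$. Multiplying by $\sqrt{p_\ell}$ and summing gives

$$\sum_{\ell=1}^{n-1}\sqrt{p_\ell p_{\ell+1}}=\cos\frac\pi{n+1}\ge1-\frac5{(n+1)^2}. \tag{4}$$

LEMMA 6. *Let $\kappa\ge0$, and let $Q_1,\dots,Q_n$ be distributions with $\operatorname{aff}(Q_\ell,Q_{\ell+1})\ge1-\kappa$ for $\ell<n$. For $0\le\theta\le1/2$ and $y=0,\dots,n$, put*

$$P^\pm(y,\cdot)=(\tfrac12\pm\theta)\,p_yQ_y+(\tfrac12\mp\theta)\,p_{y+1}Q_{y+1}.$$

*Then $1-\operatorname{aff}(P^+,P^-)\le8\theta^2\big(5/(n+1)^2+\kappa\big)$.*

*Proof.* At each point write $A=p_yQ_y$ and $B=p_{y+1}Q_{y+1}$. The summand in (3) is at most

$$\frac{4\theta^2(A-B)^2}{A+B}\le8\theta^2(\sqrt A-\sqrt B)^2.$$

Both $A$ and $B$ have total mass one. Hence

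$$1-\operatorname{aff}(P^+,P^-)\le8\theta^2\Big(1-\sum_{\ell<n}\sqrt{p_\ell p_{\ell+1}}\operatorname{aff}(Q_\ell,Q_{\ell+1})\Big).$$

Now apply (4). ∎

### Proof of Theorem 1

**Upper bound.** Let $b=\epsilon/(16T)$, and let $f$ with offsets $c$ attain $S=S(b)$. Write

$$F=\sum_t\bar f(z_t,r_t)+\sum_t\big(f(r_t,\omega_t)-\bar f(z_t,r_t)\big).$$

The first sum has absolute value at most $S$. The second is a sum of martingale differences, with second moment at most $T\max v_f\le S^2$. Thus $EF^2\le4S^2$, and a sample in Algorithm 1 has variance at most $8S^2$.

By (1), $|EF+E\sum_tc_{z_t}-V|\le Tb$ under every policy. Each $c_z$ is within $S/T+b\le\Delta$ of $I_z$, so the offsets span at most $3\Delta$. The mean of a sample therefore differs from $V(\pi_i')-V(\pi_i)$ by at most

$$2Tb+3\iota T\Delta\le\epsilon/4 .$$

By Chebyshev's inequality, each average misses its mean by $\epsilon/4$ or more with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-L}=\delta$. Otherwise its total error is below $\epsilon/2$ and the decision is correct. Since $S\ge\epsilon$ by (2), the budget is $O(S^2L/\epsilon^2)$.

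**Lower bound.** Let $b=6\epsilon/T$. By (2), $S(b)\ge24\epsilon$. Fix any $s$ with $20\epsilon\le s<S(b)$.

*Step 1: a dual vector.* The convex set

$$\{\bar f+c+e:\ \|f\|\le s,\ c\text{ a function of }z,\ \|e\|_\infty\le b\}\subseteq\mathbb R^X$$

does not contain the coordinate function $y$. So there is a nonzero $h\in\mathbb R^X$ for which $\langle h,y\rangle$ is at least the supremum of $\langle h,\cdot\rangle$ on this set. That supremum is at least $b\|h\|_1>0$, so we may scale $h$ to have $\langle h,y\rangle=1$. Varying $c$, $e$ and $f$ separately gives

$$\sum_yh(z,y)=0\ \text{ for all }z,\qquad\|h\|_1\le\frac1b,\qquad|\langle h,\bar f\rangle|\le\frac{\|f\|}s\ \text{ for all }f. \tag{5}$$

*Step 2: splitting it.* Map $f$ to the list, over $x=(z,y)\in X$, of the numbers $T\bar f(x)$ and the functions $\sqrt T\,(f(y,\cdot)-\bar f(x))\in L^2(O(\cdot|z))$. The largest norm in this list is $\|f\|$. By (5) and the Hahn–Banach theorem, the functional $\langle h,\bar f\rangle$ extends to all such lists with norm at most $1/s$. The dual of a maximum of norms is the sum of the dual norms. We therefore obtain $u\in\mathbb R^X$ and $\mu_0\ge0$ on $X$, with total mass at most one, such that $d=h-u$ satisfies

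$$\|u\|_1\le\frac Ts,\qquad|\langle d,\bar f\rangle|\le\frac{\sqrt T}s\sum_x\mu_0(x)\sqrt{v_f(x)}\quad\text{for all }f. \tag{6}$$

Taking $f\equiv1$ shows that $d$ sums to zero. Hence so does $u$.

For $g\in\mathbb R^X$, let $\tilde g(y,\omega)=\sum_zg(z,y)O(\omega|z)$, where the sum is over $z$ with $(z,y)\in X$. If $g$ is a distribution, $\tilde g$ is the law of the reward and signal that it induces. Cauchy–Schwarz and (6) give

$$\Big|\sum\tilde df\Big|\le\frac{\sqrt T}s\Big(\sum\tilde\mu_0f^2\Big)^{1/2}.$$

So $\tilde d$ vanishes wherever $\tilde\mu_0$ does. Taking $f=\tilde d/\tilde\mu_0$ elsewhere yields

$$\sum\tilde d^{\,2}/\tilde\mu_0\le T/s^2. \tag{7}$$

*Step 3: the games.* By (5) and (6), there is a distribution $\mu$ on $X$ with

$$\mu\ge\tfrac13\big(\mu_0+b|h|+(s/T)|u|\big).$$

Set $\theta=2\epsilon/T=b/3$ and $n=\lfloor s/(6\epsilon)\rfloor$. For $\ell=1,\dots,n$, let

$$\mu_\ell=\mu+\ell\theta u,\qquad\mu_\ell'=\mu_\ell+\theta h .$$

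Since $n\theta\le s/(3T)$, these are distributions bounded below by $\mu_0/3$. By (5), $\mu_\ell$ and $\mu_\ell'$ have the same $z$-marginal.

In each episode, draw a type $\ell\sim p$, store it in the hidden state, and give it to the opponent. The opponent plays independent draws from that common marginal, so the influence is zero. In $G_\sigma$, each reward is drawn independently from $\mu_\ell'(\cdot|z_t)$ if the learner's first action was $\sigma$, and from $\mu_\ell(\cdot|z_t)$ otherwise. Public signals are constant. This is a finite game: the state records the type, the first action once it is taken, and a table of rewards redrawn at each step. First action $\sigma$ is better by $T\theta\langle h,y\rangle=2\epsilon$.

*Step 4: their affinity.* For either first action, the episode laws in the two games are, in some order,

$$P'=\sum_\ell p_\ell\,(\tilde\mu_\ell')^{\otimes T},\qquad P=\sum_\ell p_\ell\,\tilde\mu_\ell^{\otimes T}.$$

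We have $\mu_\ell'-\mu_{\ell+1}=\theta d$. By (3) and (7),

$$1-\operatorname{aff}(\tilde\mu_\ell',\tilde\mu_{\ell+1})\le\frac{3\theta^2T}{8s^2}=\frac{3\epsilon^2}{2Ts^2}.$$

Match component $\ell$ of $P'$ with component $\ell+1$ of $P$. Cauchy–Schwarz, (4) and $n+1>s/(6\epsilon)$ give

$$\operatorname{aff}(P',P)\ge\sum_{\ell<n}\sqrt{p_\ell p_{\ell+1}}\,\operatorname{aff}(\tilde\mu_\ell',\tilde\mu_{\ell+1})^T\ge1-\frac{182\,\epsilon^2}{s^2}\ge\frac12 .$$

Lemma 5 gives $k^*\ge s^2L/(1092\,\epsilon^2)$. Let $s$ increase to $S(b)$. ∎

### Proof of Theorem 2

Rescale rewards and $\epsilon$ so that $\lambda=1$. Let $m_z$ be the midpoint of $I_z$.

**Upper bounds.** By Theorem 1, it suffices to show $S(0)^2=O(\Gamma T^2)$. The $K^2$ bound follows from (2), so assume $\rho>0$.

*Erasure.* Take $f(y,\bot)=0$ and $f(y,z)=(y-m_z)/\rho$. Then $\bar f=y-m_z$ and $v_f\le1/(4\rho)$, as required.

*Observable.* Fix $y$. Let $g(z)=y-m_z$ if $y\in I_z$, and let $g(z)=0$ otherwise. For $x$ summing to zero, the functional

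$$\sum_zx_zO(\cdot|z)\ \mapsto\ \langle x,g\rangle$$

is well defined and has norm at most $1/(2\rho)$ with respect to $\ell_1$. By Hahn–Banach, it is represented by a function $f_0$ on $\Omega$ with $\|f_0\|_\infty\le1/(2\rho)$. Then $E[f_0(\omega)|z]-g(z)$ is orthogonal to every such $x$, so it is constant. Subtract this constant from $f_0$ to define $f(y,\cdot)$. On $X$ we get $\bar f=y-m_z$ and $v_f\le1/(4\rho^2)$. Thus

$$S(0)\le\tfrac T2\max\{1,(T\rho^2)^{-1/2}\}.$$

*Confusion.* Put $w=\max\{1,(T\rho^2)^{-1/3}\}$. For each integer $\ell$, let

$$Z_\ell=\{z:\lfloor\min I_z\rfloor=\ell\},\qquad\nu_\ell=|Z_\ell|/K .$$

Call $\ell$ *heavy* if $\nu_\ell>1/w$. Let $H(\ell)<w$ be the number of heavy integers that are at most $\ell$, and set $C_\ell=\ell-H(\ell)$. The increment $C_\ell-C_{\ell-1}$ is $0$ for heavy $\ell$ and $1$ otherwise. With $\ell=\lfloor y\rfloor$, define

$$f(y,\omega)=y-C_{\ell-1}-(C_\ell-C_{\ell-1})\,\frac{\mathbf 1[\omega\in Z_\ell]-(1-\rho)\nu_\ell}{\rho}.$$

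Given $z$, the fraction has mean $\mathbf 1[z\in Z_\ell]$. If $y\in I_z$, then $z\in Z_{\ell'}$ for some $\ell'\in\{\ell-1,\ell\}$. In both cases

$$\bar f(z,y)=y-C_{\ell'}=y-\ell'+H(\ell')\in[0,w+2].$$

Since $\ell'$ depends only on $z$, the score is $0$-valid. Its variance is zero for heavy $\ell$ and at most $(\rho+1/w)/\rho^2$ otherwise. Therefore

$$\frac{v_f}T\le\frac1{T\rho}+\frac1{T\rho^2w}\le w^{3/2}+w^2\le2w^2,$$

and $S(0)\le3wT$.

**Lower bounds for erasure and confusion.** For $n\le K$, build the following staircase game. Take $n$ disjoint groups of $g=\lfloor K/n\rfloor$ actions, and give group $\ell$ the interval $[\ell-1,\ell]$. Any remaining actions have interval $[0,1]$ and are not played. The opponent draws $\ell\sim p$ once per episode and then plays independent uniform actions from group $\ell$.

The state is a pair of bits $(B_+,B_-)$, initially independent of each other and of $\ell$. Put $\theta=\epsilon/T$. In $G_\sigma$, the bit $B_\sigma$ has mean $1/2+\theta$ and the other has mean $1/2-\theta$. Against group $\ell$, action $a$ earns $\ell-1+B_a$ and overwrites both bits with $B_a$. Public signals are constant. Only the first action matters, and the value gap is $2\epsilon$.

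All rewards in an episode are equal. The episode laws are those of Lemma 6, where $Q_\ell$ is the law of the $T$ private signals for group $\ell$.

For erasure, the one-step signal laws of adjacent groups have affinity $1-\rho$. We may thus take $\kappa=T\rho$, and we put $\xi=(T\rho)^{-1/2}$.

For confusion, these laws differ by $\rho/g$ on $2g$ signals and are everywhere at least $(1-\rho)/K$. If $\rho\le1/2$, then (3) and $K/g\le2n$ bound one minus their affinity by

$$\frac{K\rho^2}{4g(1-\rho)}\le n\rho^2 .$$

We may thus take $\kappa=Tn\rho^2$, and we put $\xi=(T\rho^2)^{-1/3}$.

In each case choose $n=\max\{1,\lfloor\min(K,\xi)\rfloor\}$, so that $n^2\ge\Gamma/8$. If $n\ge2$, then $\rho\le1/2$ and $\kappa\le1/n^2$. If $n=1$, Lemma 6 applies with $\kappa=0$. So we have an $\alpha$-pair with $1-\alpha=48\theta^2/n^2\le1/2$. Lemma 5 gives $k^*\ge n^2k_0/288$.

**Lower bound for observable monitors.** If $\rho>1/2$, then $\Gamma\le5$ and the erasure bound suffices. Otherwise let $n=\lceil K/2\rceil$ and use the following actions.

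- For $\ell\le n$, action $z_\ell$ has interval $[\ell-1,\ell]$. It emits $e_\ell$ with probability $\rho$ and $\bot$ otherwise.
- For $\ell<n$, a decoy $z_\ell'$ has interval $[\ell-1,\ell]$. It emits $e_\ell$ and $e_{\ell+1}$ with probability $1/8$ each, and otherwise a signal of its own.
- A leftover action, if there is one, has interval $[0,1]$ and emits a signal of its own.

In $\|\sum_zx_zO(\cdot|z)\|_1$, the signals $e_\ell$ contribute at least $\rho\sum|x_{z_\ell}|-\frac14\sum|x_{z_\ell'}|$. The decoys' own signals contribute $\frac34\sum|x_{z_\ell'}|$, and a leftover action $z$ contributes $|x_z|$. So the monitor is $\rho$-observable.

Let $f$ attain $S=S(b)$ for $b=6\epsilon/T\le1/10$, and put $D_\ell=f(\ell,e_\ell)-f(\ell,e_{\ell+1})$ for $\ell<n$. Then

$$D_\ell^2/16\le v_f(z_\ell',\ell)\le S^2/T,\qquad\bar f(z_\ell,\ell)-\bar f(z_{\ell+1},\ell)=\rho D_\ell .$$

Validity gives $\bar f(z_\ell,\ell)-\bar f(z_\ell,\ell-1)\ge4/5$ for every $\ell\le n$. Summing over $\ell$,

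$$\frac{4n}5\le\bar f(z_n,n)-\bar f(z_1,0)+\rho\sum_{\ell<n}D_\ell\le\frac{2S}T+\frac{4n\rho S}{\sqrt T}.$$

Hence $S=\Omega(T\min\{K,(T\rho^2)^{-1/2}\})$. Also $S\ge2T/5$ by (2). Thus $S^2=\Omega(\Gamma T^2)$, and Theorem 1 completes the proof. ∎

### Proof of Theorem 3

Again let $\lambda=1$.

**Upper bound.** For $\beta\in\mathcal B=\{-2K,\dots,2K\}^{A_j}$, define $f_\beta(y,\omega)=\psi(y)-\beta_\omega$. This score is $0$-valid for every monitor. Let $W_\beta$ be a sample of Algorithm 1 with this score, divided by $T$. Since the influence is zero, $TW_\beta$ is unbiased for the value difference. Also $|W_\beta|\le5K$.

View $O$ as a matrix with rows indexed by $z$. It is within $2\eta\le1/2$ of the identity in the $\ell_\infty$ operator norm. So the system $(O\beta^*)_z=\psi(m_z)$ has a solution with $\|\beta^*\|_\infty\le2K$. Round it to the nearest $\beta\in\mathcal B$. Then $|\bar f_\beta|\le1$, and

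$$v_{f_\beta}(z,y)\le E[(\beta_\omega-\beta_z)^2\,|\,z]\le16\eta K^2 .$$

The martingale decomposition in the proof of Theorem 1 gives

$$EW_\beta^2\le4\big(1+4K\sqrt{\eta/T}\big)^2\le128\,\Gamma .$$

Play a pilot sample of $O(K^4(K\ln(2K)+L))$ episode pairs. By Hoeffding's inequality and a union bound over $\mathcal B$, with probability $1-\delta/2$ it estimates every $EW_\beta^2$ to within $1$. The empirical minimizer then has second moment at most $128\Gamma+2$. Apply the median test to this score on fresh episodes, with failure probability $\delta/2$. This takes $O(\Gamma k_0)$ further episodes.

**Lower bound.** The class contains the perfect monitor, so Theorem 2 gives $\Omega(k_0)$. This suffices for $K\le2$. For $K\ge3$, let $n=\lfloor(K-1)/2\rfloor$ and $\theta=\epsilon/T\le\eta/4$.

Use actions $(\ell,\pm)$ with intervals $[\ell-1,\ell]$ for $\ell\le n$. The remaining actions have interval $[0,1]$, are monitored perfectly, and are never played. Call one of them $z_0$.

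At each step of $G_\sigma$, the opponent independently draws $\ell\sim p$ and a sign that equals $\sigma$ with probability $1/2+\theta$. The reward is $\ell$ if this sign matches the learner's first action, and $\ell-1$ otherwise. Public signals are constant. The influence is zero and the value gap is $2\epsilon$.

In $G_\sigma$, an action with sign $\pm\sigma$ is reported correctly with probability

$$\frac{1/2-\eta/4}{1/2\pm\theta}\in[1-\eta,1],$$

and is otherwise reported as $z_0$.

Fix the learner's first action. Each correct report $(\ell,\pm)$ determines the reward and has probability $p_\ell(1/2-\eta/4)$ in both games. The report $z_0$ together with reward $y$ has probability

$$(\eta/4\pm\theta)\,p_y+(\eta/4\mp\theta)\,p_{y+1},$$

with opposite signs in the two games. These are $\eta/2$ times the laws in Lemma 6, with parameter $2\theta/\eta$ and $\kappa=0$. Since $n+1\ge K/2$, the one-step affinity $\alpha_1$ satisfies

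$$1-\alpha_1\le\min\Big\{\frac\eta2,\ \frac{320\,\theta^2}{\eta K^2}\Big\}.$$

The steps are independent, so $\alpha=\alpha_1^T$ and $\ln(1/\alpha)\le480\,T\theta^2/(\eta K^2)$. Lemma 5 gives $k^*\ge\eta K^2k_0/(1920\,T)$. ∎

### Proof of Theorem 4

The upper bound is Hoeffding's inequality for raw returns, as in [1].

For the lower bound, let $y^0\in I_{z^0}$ and $y^1\in I_{z^1}$ be the least and greatest points of $\bigcup_zI_z$. Put

$$\theta=\frac\epsilon{(T-1)\Delta}\le\frac{2\epsilon}{T\Delta}\le\frac1{30}.$$

At the first step the opponent plays $z^0$ and the reward is $y^0$. A bit $B$ is then drawn, stored in the state and announced publicly. In $G_\sigma$, its mean is $1/2+\theta$ if the learner's first action was $\sigma$, and $1/2-\theta$ otherwise. At every later step the opponent plays $z^B$ and the reward is $y^B$.

The value gap is $2\theta(T-1)\Delta=2\epsilon$, and the influence is at most $2\theta\le4\epsilon/(T\Delta)$. Given $B$, the observations have the same law in both games. Their affinity is therefore $\sqrt{1-4\theta^2}\ge1-4\theta^2$. By Lemma 5,

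$$k^*\ge\frac L{24\theta^2}\ge\frac{(T\Delta)^2L}{96\,\epsilon^2}.\qquad∎$$
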